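\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the Price of Perception for a Gaussian Source in the R\'enyi Regime: Small-Distortion Phase Transitions at $\alpha=1/3$ and $\alpha=3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much Sibson $\alpha$-mutual information a Wasserstein perception constraint costs for a scalar standard Gaussian source as the squared-error distortion $D$ tends to zero. A recently stated closed form, based on Gaussian test channels, implies that perfect perception costs $D/8+o(D)$ nats at every order. We prove lower bounds that rule this out for every $\alpha\ne1$, and we match them with non-Gaussian channels. For $1/3<\alpha<3$, the cost is asymptotic to $\frac D8\big(\frac{(\alpha+1)^2}{(3\alpha-1)(3-\alpha)}\big)^{3/2}$, and we find its dependence on the perception budget to accuracy $o(D)$. For all other positive orders, we find the cost of perfect perception up to constant factors. It is of order $D\log^{3/2}(1/D)$ at both critical orders. Beyond them it is a fractional power of $D$, with a logarithmic factor when $3<\alpha<\infty$, and it reaches $\sqrt D$ for maximal leakage.
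\end{abstract}

\section{Introduction}
Rate-distortion-perception (RDP) theory~\cite{blau} asks for reproductions that are close to the source both sample by sample and in distribution. The rate spent on the second requirement is the \emph{price of perception}. For a standard Gaussian source under squared error, the Shannon RDP function is known exactly~\cite{zhang}. It shows that perfect perception costs $-\frac12\log(1-D/4)\sim D/8$ nats at small distortion $D$.

Wei and Kountouris~\cite{wk} introduced the R\'enyi RDP function, in which the rate is Sibson's $\alpha$-mutual information~\cite{sibson,verdu,egi}. This measure is tied to exponential coding costs~\cite{hill,flamich}, and at $\alpha=\infty$ it is maximal leakage~\cite{iwk}. For the Gaussian source, \cite[Thms.~1 and~2]{wk} state that an affine Gaussian test channel, the same for all $\alpha$, is optimal. The resulting formula is a valid upper bound. If it were tight, perfect perception would cost $D/8+o(D)$ at every order.

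The functional representation bounds of~\cite{wk} have sharper counterparts in~\cite{flamich}. Other recent papers study Sibson's information for the Gaussian channel~\cite{mdc} and Gaussian extremality in Shannon RDP theory~\cite{zou}. Two further lines of work are closer to our methods. The first is high-resolution quantization under a R\'enyi entropy constraint~\cite{kreit,kl}, which has no perception constraint. There the leading term changes character at entropy order $3$, which corresponds to $\alpha=1/3$. The second is regularized optimal transport, where both marginals are fixed. There, duality leads to Barenblatt profiles for $L^p$ penalties~\cite{cgn}, and Fisher information appears at higher order for the entropic penalty~\cite{ct}. We use the same profiles. These results do not give the price of perception, which is a vanishing difference between two diverging rates. To our knowledge, it has not been determined for any $\alpha\neq1$.

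In this work, we find this price as $D\to0$ for the scalar Gaussian source, with squared error and the 2-Wasserstein perception measure. First, for $1/3<\alpha<3$, we obtain its exact leading term as a function of the perception budget. The coefficient is invariant under $\alpha\mapsto1/\alpha$, is smallest at $\alpha=1$, and diverges at both endpoints. Second, for every other order in $(0,\infty]$, we find the price of perfect or nearly perfect perception up to constant factors. It is never $O(D)$. The two transitions have different causes: for $\alpha>3$ the price is paid in the tails of the source, and for $\alpha\le1/3$ it is paid near the mode. All lower bounds hold for arbitrary test channels. It follows that the formula in~\cite[Thm.~2]{wk} is not tight for any $\alpha\ne1$.

Section~\ref{sec:pre} fixes definitions. Section~\ref{sec:reg} develops the duality tools and treats $1/3<\alpha<3$, and Section~\ref{sec:out} treats the remaining orders. Full proofs are in the appendices.

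\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Throughout, $X\sim\mathcal N(0,1)$ has density $p$ and distribution function $F$. Other variances follow by rescaling. Logarithms are natural, $L:=\log(1/D)$, and $\|Z\|_r:=(\E|Z|^r)^{1/r}$. We write $\lesssim$ and $\asymp$ for bounds up to constant factors. These factors, and all error terms, may depend on $\alpha$. For a real reproduction $Y$, put
\[
d(Y):=\E(X-Y)^2,\qquad w(Y):=W_2(P_X,P_Y).
\]
We call $M$ an \emph{estimator} if $\E[X|M]=M$. For a function $g$ with Lipschitz derivative, $B_g(x,y):=g(x)-g(y)-g'(y)(x-y)$.

\subsection{R\'enyi information quantities}
\begin{definition}[Sibson's $\alpha$-mutual information~\cite{sibson}]
With $D_\alpha$ the R\'enyi divergence, $I_\alpha(X;Y):=\inf_{Q}D_\alpha(P_{XY}\|P_X\times Q)$.
\end{definition}
For $\alpha\ne1$, let $q:=\alpha/(\alpha-1)$, with $q=1$ at $\alpha=\infty$, and let $\sigma:=\operatorname{sign}q$. Let $f_y$ be the density of the absolutely continuous part of $P_{X|Y=y}$ with respect to $P_X$. Sibson's identity~\cite{verdu} reads
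\begin{equation}\label{eq:J}
J(Y):=e^{I_\alpha(X;Y)/q}=\int\|f_y(X)\|_\alpha\,P_Y(dy).
\end{equation}
A singular part makes $J$ infinite if $\alpha>1$ and contributes nothing if $\alpha<1$. A channel density $W(y|x)$ contributes $\int\|W(y|X)\|_\alpha dy$, and an output atom $y$ contributes $\|\Prob(Y=y|X)\|_\alpha$. Processing $Y$ cannot increase $I_\alpha$, or equivalently $\sigma J$.

\subsection{Rate-distortion-perception theory}
\begin{definition}[R\'enyi RDP function~\cite{wk}]
For $D>0$ and $\Delta\ge0$,
\[
R_\alpha(D,\Delta):=\inf\{I_\alpha(X;Y):d(Y)\le D,\ w(Y)\le\Delta\},\qquad R_\alpha(D):=R_\alpha(D,\infty).
\]
\end{definition}
The next lemma is known. Part (i) is due to Freirich, Michaeli and Meir~\cite{fmm} (see also~\cite{zhang}), and part (ii) is standard~\cite{bb,peyre}.

\begin{lemma}\label{lem:ot}
(i) If $w(Y)\le\Delta$ and $M=\E[X|Y]$, then $d(Y)\ge d(M)+(w(M)-\Delta)_+^2$. Conversely, every estimator $M$ can be processed into a $Y$ with $w(Y)\le\Delta$ and $d(Y)=d(M)+(w(M)-\Delta)_+^2$.

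(ii) If $\bar P$ has density $\bar p$ and distribution function $\bar F$, if $M$ is an estimator, and if $g''\ge-C$ with $C\geq0$, then
\begin{align}
W_2^2(\bar P,P_X)&\le\int\frac{(\bar F-F)^2}{\min(p,\bar p)},\label{eq:BB}\\
\E B_g(X,M)&\le\|g'(X)\|_2\,w(M)+\tfrac C2w(M)^2.\label{eq:test}
\end{align}
\end{lemma}
\begin{proof}
The inequality in (i) follows from $d(Y)=d(M)+\E(M-Y)^2$ and the triangle inequality. Now couple $X'\sim P_X$ optimally with $M$, conditionally independently of $X$. Then $Y=M+(1-\Delta/w(M))_+(X'-M)$ gives equality. Inequality \eqref{eq:BB} is the Benamou--Brenier bound for the path $(1-t)p+t\bar p$. For \eqref{eq:test}, write $\E B_g(X,M)=\E[g(X')-g(M)]$ and expand $g$ at $X'$.
\end{proof}

\section{The Price of Perception}\label{sec:reg}
\subsection{Problem formulation}
We study
\[
\Pi_\alpha(D,\Delta):=R_\alpha(D,\Delta)-R_\alpha(D)\qquad\text{as }D\to0.
\]
The case $\Delta=0$ means $P_Y=P_X$, so it does not depend on the choice of perception measure. Expanding the Gaussian formula of~\cite{wk} would give, for every finite $\alpha$,
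\begin{equation}\label{eq:gauss}
\frac1{2D}\Big(\frac D2-\Delta\Big)_+^2+o(D).
\end{equation}

\subsection{Optimization properties and duality}
\begin{lemma}[Dual bound]\label{lem:dual}
Let $c(x,y)\ge0$ and $\phi(x)\ge0$ with $\E\phi(X)<\infty$. Put
\[
k(x,y):=\big(\phi(x)-\sigma c(x,y)\big)_+,\qquad G(y):=\E\,k(X,y)^q .
\]
If $\mu>0$ and $\sup_yG(y)\le\mu^q$, then every $Y$ satisfies $\E c(X,Y)+\sigma\mu J(Y)\ge\sigma\E\phi(X)$.
\end{lemma}
\begin{proof}
For $\alpha>1$ and $J(Y)<\infty$, H\"older's inequality gives $\E[\phi-c\,|\,Y=y]\le\|f_y\|_\alpha G(y)^{1/q}\le\mu\|f_y\|_\alpha$. For $\alpha<1$, the reverse H\"older inequality gives $\E[\phi+c\,|\,Y=y]\ge\|f_y\|_\alpha G(y)^{1/q}\ge\mu\|f_y\|_\alpha$. Average over $y$.
\end{proof}
When $c(x,y)=(x-y)^2$, we call $(\phi,\mu)$ a \emph{certificate}. The \emph{excess} of $Y$ is then
\[
\ex(Y):=d(Y)+\sigma\mu J(Y)-\sigma\E\phi(X)\ge0 .
\]
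The following lemma bounds the price without solving either optimization problem.

\begin{lemma}[Reduction]\label{lem:red}
Suppose that for each small $D$ we have a certificate and a reproduction $Y_D$ with $d(Y_D)=D$ and $\mu J(Y_D)\sim|q|D/\nu$, where $\nu>0$ is fixed. Let $\omega=\omega(D)>0$ satisfy $\omega^2=o(D)$, and $\omega(D')\sim\omega(D)$ whenever $D'\sim D$. The following hold uniformly in $\Delta\ge0$.

(a) If $\ex(Y_D)\le(c_0+o(1))\omega^2$ and $w(\E[X|Y_D])\le(c_1+o(1))\omega$, then
\[
\Pi_\alpha(D,\Delta)\le\frac\nu D\big[(c_1\omega-\Delta)_+^2+c_0\omega^2+o(\omega^2)\big].
\]

(b) Suppose $\ex(Y_D)=o(\omega^2)$. Suppose also that, along any sequence $D\to0$, estimators with $\ex(M)=O(\omega^2)$ and $J(M)\sim J(Y_D)$ satisfy $w(M)\ge(c_2-o(1))\omega$. Then
\[
\Pi_\alpha(D,\Delta)\ge\frac\nu D\big[(c_2\omega-\Delta)_+^2-o(\omega^2)\big].
\]
\end{lemma}
\begin{proof}
(a) Fix $\delta>0$ and let $D'=D-(c_1\omega-\Delta)_+^2-\delta\omega^2$. For small $D$, Lemma~\ref{lem:ot}(i) gives $R_\alpha(D,\Delta)\le q\log J(Y_{D'})$. By the certificate at $D'$, every $Y$ with $d(Y)\le D$ satisfies
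\[
\sigma\mu\big(J(Y_{D'})-J(Y)\big)\le D-D'+\ex(Y_{D'}).
\]
Divide by $\mu J(Y_{D'})$, take logarithms, and let $\delta\to0$.

(b) Let $Y$ attain $R_\alpha(D,\Delta)$ within $o(\omega^2/D)$, and let $M=\E[X|Y]$. Since $R_\alpha(D)\le I_\alpha(X;Y_D)$, we have $\Pi_\alpha\ge q\log(J(M)/J(Y_D))-o(\omega^2/D)$. Lemma~\ref{lem:ot}(i) gives
\[
\sigma\mu\big(J(M)-J(Y_D)\big)\ge\ex(M)+(w(M)-\Delta)_+^2-o(\omega^2).
\]
If the claim failed along a sequence, the left side would be $O(\omega^2)$. The hypothesis on $M$ would then apply, and these two inequalities would give the claim after all.
\end{proof}

\subsection{The orders $1/3<\alpha<3$}
\begin{theorem}[Exact price]\label{thm:1}
Let $1/3<\alpha<3$. As $D\to0$, uniformly in $\Delta\ge0$,
\begin{equation}\label{eq:main}
\Pi_\alpha(D,\Delta)=\frac1{2D}\Big(\frac{\kappa_\alpha D}2-\Delta\Big)_+^2+o(D),\qquad
\kappa_\alpha:=\left(\frac{(\alpha+1)^2}{(3\alpha-1)(3-\alpha)}\right)^{3/4}.
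\end{equation}
\end{theorem}
At $\alpha=1$ this follows from~\cite{zhang}. For $\alpha>1/3$ with $\alpha\neq1$, and a small parameter $\eps$, we use the notation
\begin{equation}\label{eq:h}
a:=\frac1{2q+1},\qquad\gamma:=1-2a=\frac{\alpha+1}{3\alpha-1},\qquad h(x):=\eps\,e^{ax^2/2},\qquad v:=|a|h^2 .
\end{equation}
The product $ph^{2q+1}$ is constant, $(pv)'=-\gamma x\,pv$, and $\int pv=|a|\eps^2/\sqrt\gamma$. Put $c_r:=\int(1-\sigma z^2)_+^rdz$, where $u_+^0:=1\{u>0\}$. Integration by parts gives
\begin{equation}\label{eq:c}
\int z^2(1-\sigma z^2)_+^{q-1}dz=|a|\,c_{q-1},\qquad c_q=2|q|\,|a|\,c_{q-1}.
\end{equation}
Finally, let
\begin{equation}\label{eq:V}
V(r):=\frac14\int_{-r}^r\frac{((pv)')^2}{p}=\frac{\gamma^2a^2\eps^4}4\int_{-r}^rx^2e^{2ax^2}p(x)\,dx .
\end{equation}
The limit $V(\infty)$ is finite exactly when $4a<1$, that is, when $\alpha<3$. In that case $V(\infty)=\frac14\gamma^3(2\gamma-1)^{-3/2}(\int pv)^2=(\frac12\kappa_\alpha\int pv)^2$.

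\begin{proof}[Sketch of Proof]
\textit{Achievability:} We use a channel proportional to $Q(y)(\phi(x)-\sigma(x-y)^2)_+^{q-1}$ with $\phi\approx h^2$. Its conditional mean-square error is about $v(y)$, so $D\sim\int pv$. Its output density is about $p-\frac12(pv)''$, which lies at distance about $\sqrt{V(\infty)}$ from $p$. We correct $\phi$ so that the excess is $o(D^2)$.

\textit{Converse:} We add a multiple of $B_g$ to the distortion measure and adjust the certificate. This bounds $\E B_g(X,M)$ from below for every nearly optimal estimator, and \eqref{eq:test} then bounds $w(M)$ from below. The details are in Appendix~\ref{apx:A} for $\alpha>1$ and Appendix~\ref{apx:B} for $\alpha<1$.
\end{proof}

\begin{remark}
We have $\kappa_\alpha=\big(1-4(\frac{\alpha-1}{\alpha+1})^2\big)^{-3/4}$. Hence $\kappa_\alpha=\kappa_{1/\alpha}$, and $\kappa_\alpha>1$ unless $\alpha=1$. At $\alpha=2$, the order used in the contour plot of~\cite{wk}, perfect perception costs asymptotically $(9/5)^{3/2}\approx2.41$ times the value in \eqref{eq:gauss}.
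\end{remark}

\section{The Price at and Beyond the Critical Orders}\label{sec:out}
\begin{theorem}[Anomalous price]\label{thm:2}
For $\alpha\in(0,1/3]\cup[3,\infty]$, define
\[
\pi_\alpha(D):=\begin{cases}
D^{\,1-\frac{1-9\alpha^2}{(1-\alpha)(3-\alpha)}},&0<\alpha<1/3,\\[2pt]
D\,L^{3/2},&\alpha\in\{1/3,\,3\},\\[2pt]
D^{\frac{\alpha+1}{2(\alpha-1)}}\,L^{\frac1{\alpha-1}},&3<\alpha<\infty,\\[2pt]
D^{1/2},&\alpha=\infty .
\end{cases}
\]
There are positive constants $c,C,D_0$, depending only on $\alpha$, such that
\[
c\,\pi_\alpha(D)\le\Pi_\alpha(D,\Delta)\le C\,\pi_\alpha(D)\qquad\text{for }D<D_0\text{ and }0\le\Delta\le c\sqrt{D\,\pi_\alpha(D)} .
\]
Moreover, $\Pi_3(D,0)\sim DL^{3/2}/(12\sqrt{2\pi})$.
\end{theorem}
\begin{proof}[Sketch of Proof]
For $\alpha>3$, resolving the far tail of the source costs more than it saves. If an estimator reproduces that tail in law, merging its largest outputs improves it by a definite amount. For $\alpha\le1/3$, a good channel reveals $X$ exactly most of the time, and otherwise outputs a point in a short window around the mode. The mass moved into this window must be moved back, and the width of the window fixes the exponent. See Appendices~\ref{apx:A} and~\ref{apx:C}.
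\end{proof}

\begin{corollary}\label{cor}
For $\alpha\in(0,\infty]$, we have $\Pi_\alpha(D,0)=O(D)$ if and only if $1/3<\alpha<3$. For every $\alpha\ne1$, we have $\liminf_{D\to0}\Pi_\alpha(D,0)/D>1/8$.
\end{corollary}

\begin{remark}
The same comparison holds at $\Delta=D/4$. Thus \cite[Thm.~2]{wk} fails for every $\alpha\neq1$. The converse in \cite[App.~A, Step~2]{wk} evaluates the information between an estimate $\tilde X$ and its noisy version $\tilde Y$. That quantity bounds $I_\alpha(X;\tilde Y)$ from above, whereas a lower bound is needed.
\end{remark}

\begin{remark}
At $\alpha=\infty$, the certificate in Appendix~\ref{apx:A} gives $De^{2R_\infty(D)}\to\sqrt3\pi/2$, the Panter--Dite constant~\cite{pd}. Theorem~\ref{thm:2} then reads $e^{R_\infty(D,0)}-e^{R_\infty(D)}\asymp1$. For a quantizer, $e^{I_\infty}$ is the number of levels, so the price equals that of a constant number of extra levels.
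\end{remark}

\section{Conclusion}
For a scalar Gaussian source at small distortion, the R\'enyi price of perfect perception is linear in $D$ exactly when $1/3<\alpha<3$. We found the exact coefficient in this range and the order of magnitude outside it. We did not determine the leading constants for $\alpha\le1/3$ or $\alpha>3$. We also did not treat fixed distortion levels, other sources, or other perception measures with $\Delta>0$.

\appendices
\section{Proof of Theorems~\ref{thm:1} and~\ref{thm:2} for $\alpha>1$}\label{apx:A}
Each appendix constructs a one-parameter family of channels. The distortion is positive, continuous in the parameter, and tends to zero with it. Every small $D$ therefore occurs, as Lemma~\ref{lem:red} requires.

Here $q\ge1$ and $0<a\le1/3$. Put $\xi(x):=xh(x)$, $\zeta(x):=h(x)^2$ and $\eta:=\xi^2+\zeta$. Fix a small constant $\eta_0$ and define $A>0$ by $\eta(A)=\eta_0$. Then $A^2\sim a^{-1}\log\eps^{-2}$ and $h(A)\asymp1/A$. Let
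\[
T:=p(A)/A,\qquad\mathcal E_j:=\int_{-A}^Aph^2\eta^j .
\]
Since $ph^{2q+1}$ is constant, $T/A^2\asymp\eps^{2q+1}A^{2q-2}$. Integrating over $[A-1/A,A]$ shows that $T/A^2\lesssim\mathcal E_2$. The integrands are explicit, and we obtain
\begin{equation}\label{eq:table}
\begin{array}{lll}
1<\alpha<3:&V(A)\sim V(\infty)\asymp\mathcal E_1\asymp\eps^4,&\mathcal E_2=o(\eps^4),\\[2pt]
\alpha=3:&V(A)\asymp\mathcal E_1\asymp\eps^4A^3,&\mathcal E_2\asymp\eps^4A,\\[2pt]
\alpha>3:&V(A)\asymp\mathcal E_1\asymp\eps^{2q+1}A^{2q-2},&\mathcal E_2\asymp\mathcal E_1 .
\end{array}
\end{equation}

\subsection*{Achievability}
\paragraph*{Step 1: Local expansions}
Write $x=y+h(y)z$. Let $\xi,\zeta$ denote the values at $y$, and let $S:=\xi z+\zeta z^2/2$. Then
\begin{equation}\label{eq:loc}
p(x)=p(y)e^{-S},\qquad h(x)=h(y)e^{aS},\qquad\xi(x)=(\xi+\zeta z)e^{aS},\qquad\zeta(x)=\zeta e^{2aS}.
\end{equation}
The integrals below thus take the form $\int_{-2}^2U_1(U_2)_+^rdz$ with $r\ge0$. Here $U_1,U_2$ are smooth in $z$ and in the parameters, and $U_2=1-z^2$ when the parameters vanish. Such an integral is smooth in the parameters near the origin. To see this, factor out the two simple zeros of $U_2$ and map them affinely to $\pm1$.

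The substitution $(z,\xi)\mapsto(-z,-\xi)$ shows that each integral is even or odd in $\xi$. An even one equals a constant, plus a linear form in $(\xi^2,\zeta)$, plus a quadratic form in $(\xi^2,\zeta)$, plus $O(\eta^3)$.

\paragraph*{Step 2: The certificate}
Let $\mu^q:=c_qph^{2q+1}$, and let
\[
\phi:=h^2\,\Phi\,1_{[-A,A]},\qquad\Phi:=1+b_1\xi^2+b_2\zeta-b_3\eta^2 .
\]
For small $\eta_0$, the condition $k(x,y)>0$ forces $\eta(y)\le2\eta_0$ and $|x-y|\le2h(y)$. At such $y$, \eqref{eq:loc} gives
\[
\frac{G(y)}{\mu^q}\le\frac1{c_q}\int_{-2}^2e^{-S}\big(e^{2aS}\Phi(\xi(x),\zeta(x))-z^2\big)_+^qdz ,
\]
with equality if $|y|\le A':=A-2h(A)$. The right side equals $1$ at the origin. Adding to $\Phi$ a form $P$ of degree $j$ in $(\xi^2,\zeta)$ changes it by $(q+\frac12)P+O(\eta^{j+1})$.

Choose $b_1,b_2$ to cancel the linear form. Choose $b_3$ so that the quadratic form is at most $-\eta^2$, and then take $\eta_0$ small. We obtain $G\le\mu^q$ everywhere, and $G=\mu^q(1+O(\eta^2))$ on $[-A',A']$.

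\paragraph*{Step 3: The channel}
Let $Q:=h^{1-2q}(1+b_4\xi^2+b_5\zeta)/c_{q-1}$ and $H(x):=\int Q(y)k(x,y)^{q-1}dy$. Apply Step~1 with $x$ as the center, and choose $b_4,b_5$ to cancel the linear form. Then $H=1+O(\eta^2)$ on $[-A,A]$.

For $|x|\le A$, draw an output from the density $W(y|x):=Q(y)k(x,y)^{q-1}/H(x)$. For $|x|>A$, output $x$. Let $Y$ be this output clipped to $[-A',A']$.

Note that $(q-1)\alpha=q$ for finite $\alpha$. For $|y|<A'$, both $\mu\|W(y|X)\|_\alpha$ and $\E[W(y|X)(\phi(X)-(X-y)^2)]$ therefore equal $Q(y)\mu^q(1+O(\eta^2))$, and this also holds at $\alpha=\infty$. By \eqref{eq:c}, $Q\mu^q=2q\,pv\,(1+O(\eta))$.

Each atom $\pm A'$ has probability $\asymp T$ and contributes $O(T/A^2)$ to the distortion. Its contribution to $\mu J$ is $O(\mu T^{1/\alpha})=O(T/A^2)$, because $\mu^q\asymp TA^{-2q}$. Hence
\begin{equation}\label{eq:exA}
\ex(Y)=O(\mathcal E_2),\qquad\mu J(Y)\sim2q\int pv .
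\end{equation}

\paragraph*{Step 4: The output law}
For $|y|<A'$, Step~1 and \eqref{eq:c} give constants $n_1,n_2$ such that
\[
p_Y=p\,\big(1+n_1\xi^2+n_2\zeta+O(\eta^2)\big),\qquad\E[(X-y)^2|Y=y]=v\,(1+O(\eta)).
\]
In particular, $D=d(Y)\sim\int pv$.

To first order in $\xi$, the posterior density of $z$ is proportional to $e^{-\xi z}(1-(z-a\xi)^2)_+^{q-1}$. The shift moves its mean by $a\xi$. The tilt moves it by $-a\xi$, since the variance is $a$. Thus $\E[X-y|Y=y]=O(h\eta)$, and $M:=\E[X|Y]$ satisfies $\E(M-Y)^2=O(\mathcal E_2)$, including the atoms.

For a fixed $g\in C_c^\infty$, Taylor's formula now gives $\E g(X)-\E g(Y)=\frac12\int pv\,g''+O(\eps^3)$. Comparing the coefficients of $\eps^2$, we conclude that
\[
p_Y=p-\tfrac12(pv)''+O(p\eta^2)\qquad\text{on }(-A',A').
\]
Form $\bar P$ by spreading each atom over the adjacent tail in proportion to $p$. Then $W_2^2(P_Y,\bar P)=O(T/A^2)$. The ratio $\bar p/p$ is $1+O(\eta)$ inside the interval and $\asymp1$ in the tails. Since $|(pv)'(A')|\asymp T$, we have for $0\le t<A'$
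\[
F(t)-\bar F(t)=\tfrac12(pv)'(t)+O\Big(T+\int_t^{A'}p\eta^2\Big).
\]
Cauchy--Schwarz with weight $(1+x)\sqrt{p(x)}$, followed by Fubini's theorem, gives
\[
\int_0^{A'}\frac1{p(t)}\Big(\int_t^{A'}p\eta^2\Big)^2dt\lesssim\int_0^{A'}\frac{p\,\eta^4}{1+x^2}\,dx\le\mathcal E_2 .
\]
Also $\int_0^{A'}T^2/p\lesssim T/A^2$, and the tails contribute $O(T/A^2)$ to \eqref{eq:BB}. By symmetry and the triangle inequality,
\begin{equation}\label{eq:wA}
w(M)\le\sqrt{V(A)}+O(\sqrt{\mathcal E_2}).
\end{equation}
Apply Lemma~\ref{lem:red}(a) with $\nu=1/2$, using \eqref{eq:table}--\eqref{eq:wA} and the following choices.
\begin{itemize}
\item For $\alpha<3$, take $\omega=\kappa_\alpha D/2$, $c_0=0$ and $c_1=1$.
\item For $\alpha=3$, we have $a=1/4$, $\gamma=1/2$ and $A^2\sim4L$. Take $\omega^2=D^2L^{3/2}/(6\sqrt{2\pi})\sim V(A)$, $c_0=0$ and $c_1=1$.
\item For $\alpha>3$, take $\omega^2=D^{q+1/2}L^{q-1}=D\pi_\alpha(D)$, with some finite $c_0,c_1$.
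\end{itemize}
This proves the upper bounds.

\subsection*{Converse for $1<\alpha\le3$}
Fix $\delta\in(0,1)$ and $K>0$, and let $A_1:=(1-\delta)A$. Then $\eta\to0$ uniformly on $[-A_1,A_1]$. Let $g$ be even, with $g'(x)=\gamma xv(x)/2$ on $[0,A_1]$ and $g'$ constant beyond $A_1$. This function is convex, and $g''=\gamma v(1+2ax^2)/2\asymp\eta$ on $(-A_1,A_1)$. Define
\[
\tilde c:=(x-y)^2+2KB_g(x,y),\qquad\tilde\phi:=\phi\,\big(1+(1-\delta)aKg''\,1_{\{|x|\le A_1-1\}}\big).
\]
We claim that the corresponding $\tilde k$ and $\tilde G$ satisfy $\tilde G\le G$ for small $\eps$.

If $\tilde k(\cdot,y)$ vanishes on $\{|x|\le A_1-1\}$, then $\tilde k(\cdot,y)\le k(\cdot,y)$. Otherwise, it is supported in the window $|x-y|\le2h(y)$, which lies in $(-A_1,A_1)$. On this window $g''$ varies by a factor $1+o(1)$. With $t=o(1)$ the minimum of $Kg''$ on the window,
\[
\tilde k\le\big((1+(1-\tfrac\delta2)at)\,\phi(x)-(1+t)(x-y)^2\big)_+ .
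\]
Take the expectation of the $q$th power of the right side and divide by $ph^{2q+1}$. By Step~1, the result is smooth in $(\xi,\zeta,t)$. By \eqref{eq:c}, its $t$-derivative at the origin is $-qc_{q-1}a\delta/2<0$. This proves the claim.

Lemma~\ref{lem:dual} now gives, for every estimator $M$,
\[
\ex(M)+2K\,\E B_g(X,M)\ge(1-\delta-o(1))K\int_{|x|\le A_1-1}pv\,g''\ge2(1-\delta-o(1))K\,V(A_1-1).
\]
The last step integrates by parts, using $(pv)'=-2pg'$ and dropping a positive boundary term.

By \eqref{eq:V}, $V(A_1-1)\ge((1-\delta)^3-o(1))\omega^2$ and $\|g'(X)\|_2^2=V(A_1)+o(\omega^2)\le(1+o(1))\omega^2$. If $\ex(M)\le C\omega^2$, then \eqref{eq:test} yields $\liminf w(M)/\omega\ge(1-\delta)^4-C/(2K)$. Let $K\to\infty$ and $\delta\to0$. Lemma~\ref{lem:red}(b) applies with $c_2=1$.

\subsection*{Converse for $3<\alpha\le\infty$}
The function $\mathcal J(D):=e^{R_\alpha(D)/q}$ is convex, by time sharing and \eqref{eq:J}. Lemma~\ref{lem:dual} and \eqref{eq:exA} give $\mathcal J(D)\asymp D^{-1/(2q)}$. A supporting line at $D$ therefore provides $\mu_*\asymp D/\mathcal J(D)$ such that
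\begin{equation}\label{eq:supp}
d(Y)+\mu_*J(Y)\ge D+\mu_*\mathcal J(D)\qquad\text{for all }Y .
\end{equation}
Let $K:=4/(2^{1/q}-1)$ and $T_b:=\Prob(X>b)$. Choose $b>0$ so that $\mu_*T_b^{1/\alpha}=KT_b/b^2$. Then $b^2\asymp L$, and
\[
\mathcal T:=T_b/b^2=(\mu_*/K)^qb^{2q-2}\asymp D\pi_\alpha(D).
\]
Choose $b'>b$ with $T_{b'}=T_b/2$, and put $\mathcal I_1=(b,b']$ and $\mathcal I_2=(b',\infty)$.

Consider a sequence of estimators with $w(M)^2=o(\mathcal T)$. The convex function $g(x)=\frac12(x-b+1/b)_+^2$ has $\|g'(X)\|_2^2\lesssim\mathcal T$, so \eqref{eq:test} gives $\E B_g(X,M)=o(\mathcal T)$. Let $u\in\{b,b'\}$ and $0<\tau<1$. If $X$ and $M$ lie on different sides of $u$, then either $|X-u|\le\tau/b$ or $B_g(X,M)\ge\tau^2/(2b^2)$. This event thus has probability at most $O(\tau T_b)+o(T_b)$. Since $\tau$ is arbitrary,
\[
\Prob(M>b)\sim T_b,\qquad\Prob(X\in\mathcal I_i,\,M\in\mathcal I_i)\sim T_b/2 .
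\]
By the inequalities of Minkowski and H\"older, the outputs in $\mathcal I_i$ contribute to $J(M)$ at least
\[
\|\Prob(M\in\mathcal I_i|X)\|_\alpha\ge\frac{\Prob(X\in\mathcal I_i,\,M\in\mathcal I_i)}{\Prob(X\in\mathcal I_i)^{1/q}}\sim(T_b/2)^{1/\alpha}.
\]
Replace $M$ by $\min(M,b)$. The merged outputs contribute at most $\Prob(M>b)^{1/\alpha}\sim T_b^{1/\alpha}$. Hence $\mu_*J$ decreases by at least $(4-o(1))\mathcal T$. The distortion increases by $\E(M-b)_+^2\le\E(X-b)_+^2\le2\mathcal T$.

Applying \eqref{eq:supp} to $\min(M,b)$, we find a constant $c\in(0,1)$ with the following property. For small $D$, every estimator satisfies
\[
w(M)\ge2c\sqrt{\mathcal T}\qquad\text{or}\qquad d(M)+\mu_*J(M)\ge D+\mu_*\mathcal J(D)+\mathcal T .
\]
Let $Y$ be feasible for $(D,\Delta)$ with $\Delta\le c\sqrt{\mathcal T}$. In either case, Lemma~\ref{lem:ot}(i) and \eqref{eq:supp} give $\mu_*(J(Y)-\mathcal J(D))\ge c^2\mathcal T$. Thus $\Pi_\alpha(D,\Delta)\gtrsim\mathcal T/D\asymp\pi_\alpha(D)$.

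\section{Proof of Theorem~\ref{thm:1} for $1/3<\alpha<1$}\label{apx:B}
In this appendix and the next, $s:=-q=\alpha/(1-\alpha)$ and $G^\circ(y,u):=\E(u+(X-y)^2)^{-s}$. For a function $\phi\geq0$ and a fixed $y$, put
\[
\Xi(x,t):=p(x)\big[(\phi(x)+t^2)^{-s}-(\phi(y)+t^2)^{-s}\big],\qquad\Theta(x,t):=p(x)(\phi(x)+t^2)^{-s-1}.
\]
Then $G(y)-G^\circ(y,\phi(y))=\int\Xi(y+t,t)\,dt$. We expand $\Xi(y+t,t)$ and $\Theta(y+t,t)$ in their first argument over a symmetric range of $t$. Both functions are even in their second argument, so the terms that are odd in $t$ cancel.

For now $s>1/2$, so $a=-1/(2s-1)<0$. Put $\lambda:=c_qph^{1-2s}\asymp\eps^{1-2s}$ and $\eta(y):=(1+y^2)h(y)^2\lesssim\eps^2$. All estimates are uniform in $y\in\mathbb R$.

\subsection*{Achievability}
\paragraph*{Step 1: Localization}
Call $t$ \emph{near} if $|t|\le1/(1+|y|)$, and \emph{far} otherwise. We use two facts.

(N) For near $t$, the ratios $p(y+t)/p(y)$ and $h(y+t)/h(y)$ are $\asymp1$. Under $t=h(y)z$, the near range exhausts $\mathbb R$, and both ratios tend to $1$ for bounded $z$. Dominated convergence therefore applies, uniformly in $y$, to integrands that are $O((1+z^2)^{-s})$.

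(F) If $f$ is a polynomial times a centered Gaussian density and $m>1$, then $\int_{\rm far}(|f(y+t)|+|f(y)|)\,|t|^{-m}dt=O(1)$.

Since $\lambda\to\infty$, these facts give, for $i+j\le2$ and $\tau\in[\frac12,2]$,
\[
\partial_y^i(u\partial_u)^jG^\circ(y,u)\Big|_{u=\tau h(y)^2}=\lambda\tau^{\frac12-s}\Big[(\tfrac12-s)^j\,\frac{p^{(i)}(y)}{p(y)}+o\big((1+|y|)^i\big)\Big].
\]
Define $\phi_0$ by $G^\circ(y,\phi_0(y))=\lambda$. Monotonicity in $u$ and implicit differentiation give
\begin{equation}\label{eq:phi0}
\phi_0^{(i)}=(h^2)^{(i)}+o\big((1+|y|)^ih^2\big),\qquad i=0,1,2 .
\end{equation}
Next, let $\theta(x)$ and $\beta(x,y)$ be fixed, bounded and uniformly continuous. Suppose that $\phi_*/h^2\to1$ uniformly. By (N), (F) and \eqref{eq:c}, as $(\eps,\tau)\to0$,
\begin{equation}\label{eq:pert}
\partial_\tau\,\E\big[(1+\tau\theta(X))\phi_*(X)+(1+\tau\beta(X,y))(X-y)^2\big]^{-s}=-\lambda\big[(s-\tfrac12)\theta(y)+\tfrac12\beta(y,y)+o(1)\big].
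\end{equation}

\paragraph*{Step 2: The certificate}
Form $\Xi$ and $\Theta$ with $\phi_0$. We have $|\Xi|\lesssim\eps^2p(x)|t|^{-2s-2}$, so the far range contributes $O(\eps^2)=o(\eps^2\lambda)$. In the near range, \eqref{eq:phi0} gives $|\partial_x^2\Xi|\lesssim p(y)\eta(y)(h(y)^2+t^2)^{-s-1}$. For bounded $z$, it also gives
\[
\frac{\partial_x^2\Xi}{p(y)h(y)^{-2s}}=\frac{-s\,(2a+4a^2y^2-4ay^2)}{(1+z^2)^{s+1}}+\frac{4s(s+1)a^2y^2}{(1+z^2)^{s+2}}+o(1+y^2).
\]
By Taylor's formula and (N), there are constants $e_1,e_2$ such that
\[
\E\big(\phi_0(X)+(X-y)^2\big)^{-s}=\lambda\big(1+(e_1y^2+e_2)h(y)^2+o(\eps^2)\big).
\]
Set $\phi:=\phi_0\,(1+(e_1x^2+e_2)h^2/(s-\frac12))$. By \eqref{eq:pert} with $\tau=\eps^2$ and $\beta=0$, we get $G=\lambda(1+o(\eps^2))$. Define $\mu$ by $\mu^q:=\sup G$.

\paragraph*{Step 3: The channel}
Let $Q:=\phi_0^{s+1/2}/c_{q-1}$ and
\[
W(y|x):=\frac{Q(y)\,(\phi_0(x)+(x-y)^2)^{-s-1}}{H(x)},
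\]
where $H$ normalizes the density. Since $|Q''|\lesssim(1+y^2)h^{2s+1}$, Taylor's formula and (F) give
\[
H(x)-1=\int\frac{Q(x+t)-Q(x)}{(\phi_0(x)+t^2)^{s+1}}\,dt=O(\eta(x))+O(\eps^{2s+1})=O(\eps^2).
\]
Thus $W=Qk^{q-1}\varrho$ with $\varrho=1+O(\eps^2)$. Let $\tilde\E$ denote expectation under the density proportional to $p(x)k(x,y)^q$. The output $y$ contributes to the excess the amount
\[
\E[Wk]-\mu\|W\|_\alpha=QG\,\big[\tilde\E\varrho-(G/\mu^q)^{1/s}(\tilde\E\varrho^\alpha)^{1/\alpha}\big].
\]
The bracket is $o(\eps^2)$, because $(\tilde\E\varrho^\alpha)^{1/\alpha}=\tilde\E\varrho+O(\eps^4)$. By \eqref{eq:c}, $\int QG\sim2s\int pv$. Hence
\[
\ex(Y)=o(\eps^4),\qquad\mu J(Y)\sim2|q|\int pv .
\]

\paragraph*{Step 4: The output law}
The ratio of the joint density at $(y+t,y)$ to $p(y)$ is $(1+O(\eps^2))\,Q(y)\Theta(y+t,t)/p(y)$. We have $Q(y)\int\Theta(y,t)dt=p(y)$ and $Q/p\asymp\eps^{2s-1}h^2$. In the near range, $|\partial_x^j\Theta|\lesssim(1+|y|)^jp(y)(h^2+t^2)^{-s-1}$ for $j\le2$. Expanding $\Theta$ to orders two, one and zero, respectively, and using (N) and (F), we obtain
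\begin{align*}
p_Y(y)/p(y)&=1+O(\eps^2),\\
\E[X-y\,|\,Y=y]&=h^2\,(-|a|y-ay)+o(\eps^2)=o(\eps^2),\\
\E[(X-y)^2\,|\,Y=y]&=v(y)(1+o(1)).
\end{align*}
The second line uses $(s+1)\int z^2(1+z^2)^{-s-2}dz=c_{q-1}/2$. In the third line, the range $|X-y|>\delta$ contributes $o(v)$ for each fixed $\delta>0$. Therefore $D\sim\int pv$, and $\E g(X)-\E g(Y)=\frac12\int pv\,g''+o(\eps^2)$ for $g\in C_c^\infty$.

The functions $(F-F_Y)/\eps^2$ are uniformly Lipschitz and are bounded by a multiple of $\min(F,1-F)$. The last identity identifies each subsequential limit as the fixed function $(pv)'/(2\eps^2)$. Dominated convergence in \eqref{eq:BB} gives $w(Y)^2\le(1+o(1))V(\infty)$. The same bound holds for $\E[X|Y]$, which differs from $Y$ by $o(\eps^2)$. Lemma~\ref{lem:red}(a) applies with $\nu=1/2$, $\omega=\kappa_\alpha D/2$, $c_0=0$ and $c_1=1$.

\subsection*{Converse}
Fix $g\in C_c^\infty$ and $\delta>0$. In \eqref{eq:pert}, take $\phi_*=\phi$, $\beta=2B_g(x,y)/(x-y)^2$ and $\theta=\delta-|a|g''$. Since $\beta(y,y)=g''(y)$ and $(s-\frac12)|a|=\frac12$, the derivative is negative for all small $\eps$ and $\tau$.

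Fix such a $\tau>0$. Lemma~\ref{lem:dual} applies with the same $\mu$, the cost $(x-y)^2+2\tau B_g$, and the function $(1+\tau\theta)\phi$. It gives
\[
\ex(M)+2\tau\,\E B_g(X,M)\ge\tau\,\E\big[\phi(X)(|a|g''(X)-\delta)\big].
\]
Suppose $\ex(M)=O(\eps^4)$. As $\delta$ is arbitrary, $\E B_g(X,M)\ge-\frac12\int(pv)'g'-o(\eps^2)$. By \eqref{eq:test},
\[
\liminf\frac{w(M)}{\eps^2}\ge\frac{-\int(pv)'g'}{2\eps^2\,\|g'(X)\|_2}.
\]
The right side does not depend on $\eps$. Let $g'$ approach the odd function $xe^{ax^2}$ in $L^2(P_X)$. The right side then tends to $\sqrt{V(\infty)}/\eps^2$, so Lemma~\ref{lem:red}(b) applies with $c_2=1$.

\section{Proof of Theorem~\ref{thm:2} for $0<\alpha\le1/3$}\label{apx:C}
Now $0<s\le1/2$. We keep $G^\circ$, $\Xi$ and $\Theta$, and we redefine $h$, $\eps$ and $\lambda$.

\subsection*{Achievability}
\paragraph*{Step 1: The profile}
Uniformly in $y$ and $0<u\le1$,
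\begin{equation}\label{eq:U}
G^\circ(y,u)=\begin{cases}U(y)-c_*p(y)u^{1/2-s}+O(u),&s<1/2,\\U(y)+p(y)\log(1/u)+O(u\log(2/u)),&s=1/2.\end{cases}
\end{equation}
For $s<1/2$, we have $U(y)=\E|X-y|^{-2s}$ and $c_*=\int(|z|^{-2s}-(1+z^2)^{-s})dz$. The error bound follows from $|p(y+t)+p(y-t)-2p(y)|\lesssim\min(t^2,1)$. Here $U$ is a mixture of centered Gaussian functions, so it decreases strictly in $|y|$ and $U''(0)<0$.

For $s=1/2$, the same bound gives $\partial_uG^\circ=-p(y)/u+O(\log(2/u))$, and likewise for the $y$-derivatives. Integrating in $u$ defines $U$, which is even, smooth and bounded, with bounded derivatives.

For a small parameter $\ell$, define $h$, then $\eps:=h(0)$, and then $\phi$ by
\[
\begin{array}{lllll}
s<1/2:&\lambda=U(\ell),&h^{1-2s}=(U-\lambda)_+/(c_*p),&\phi=h^2,&N=\ell^{1-2s},\\[2pt]
s=1/2:&\lambda=\ell^{-2},&h^2=e^{(U-\lambda)/p},&\phi=h^2+\eps^6,&N=\ell^{-2}.
\end{array}
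\]
In the first case, $\eps\asymp\ell^{2/(1-2s)}$. Moreover, $h^{1-2s}/\eps^{1-2s}$ equals $(1-y^2/\ell^2)_+$ times a function of $y/\ell$ that tends to $1$ smoothly on $[-1,1]$. In the second case, $\log(1/\eps)\asymp\ell^{-2}$ and $\log(\eps^2/h^2)\asymp\lambda(e^{y^2/2}-1)$. In both cases, differentiation shows that for some $c>0$,
\begin{equation}\label{eq:prof}
|(h^2)^{(j)}|\lesssim\eps^2\ell^{-j}e^{-cy^2/\ell^2}\ \ (j\le2),\qquad h\asymp\eps\ \text{ on }|y|\le\ell/2,\qquad\eps^{1-2s}\asymp\lambda\ell^2 .
\end{equation}
Put $\delta:=\eps/\ell$ and $\rho:=\eps^{2s+1}N/\ell^2$. Thus $\rho=\delta^{2s+1}$ for $s<1/2$ and $\rho=\delta^2N$ for $s=1/2$. In both cases $\rho^2\ll\delta^2\ll\rho\to0$.

\paragraph*{Step 2: The certificate}
Since $\phi\ge0$ and $|\phi''|\lesssim\delta^2$, we have $|\phi'|\lesssim\delta\sqrt\phi$. Hence $\phi(x)+t^2\asymp k_0:=\phi(y)+t^2$ whenever $|x-y|\le|t|$. In that range,
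\begin{equation}\label{eq:der}
|\partial_x^2\Xi|\lesssim\delta^2k_0^{-s-1},\qquad|\partial_x^j\Theta|\lesssim k_0^{-s-1}+\delta^jk_0^{-s-1-j/2}\quad(j=1,2).
\end{equation}
Also $\int_{|t|\le\ell}t^2k_0^{-s-1}dt\lesssim N$. For $s=1/2$, this uses $\phi\ge\eps^6$. Apply Taylor's formula for $|t|\le\ell$, and the bound $|\Xi|\lesssim\eps^2|t|^{-2s-2}$ for $|t|>\ell$. We get
\begin{equation}\label{eq:freeze}
G(y)=G^\circ(y,\phi(y))+O(\delta^2N).
\end{equation}
By \eqref{eq:U}, up to $O(\delta^2N)$ this equals $\min(U,\lambda)$ for $s<1/2$, and $\lambda-p\log(1+\eps^6/h^2)$ for $s=1/2$. So $\mu^q:=\lambda+C\delta^2N$ defines a certificate for a large constant $C$. With $Q:=h^{2s+1}/c_{q-1}$, we have
\[
\int Q\asymp\ell\eps^{2s+1},\qquad\int Q\,(\mu^q-G)\lesssim\rho\,\ell\eps^2 .
\]

\paragraph*{Step 3: The channel}
Let $\chi:=(h^2/\phi)^{s+1/2}$, with $\chi=0$ where $h=0$. Let $u_\ell(y):=(1+|y|/\ell)^{-2}$ and $H(x):=\int Q(y)k(x,y)^{q-1}dy$. Then
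\begin{equation}\label{eq:H}
|H(x)-\chi(x)|=\Big|\int\frac{Q(x+t)-Q(x)}{(\phi(x)+t^2)^{s+1}}\,dt\Big|\lesssim\rho\,u_\ell(x).
\end{equation}
Indeed, the range $|t|>\ell$ contributes $O(\delta^{2s+1}u_\ell)$ by \eqref{eq:prof}. For $|t|\le\ell$, symmetrize in $t$. If $s=1/2$, use the bound on $Q''$ from \eqref{eq:prof}. If $s<1/2$, the second difference of $Q$ vanishes for $|x|>2\ell$. Otherwise it is $O(\eps^{2s+1}|t/\ell|^m)$, where $m=\min(2,\frac{1+2s}{1-2s})>1+2s$.

For a large constant $C'$, the factor $\theta:=1/(1+C'\rho)$ satisfies $\theta H\le1$. Given $X=x$, draw $Y$ from the subprobability density $\theta Q(y)k(x,y)^{q-1}$, and set $Y=x$ with the remaining probability. The second part is singular, so $J(Y)=\theta\int QG^{1/\alpha}$. Consequently,
\[
\ex(Y)=\theta\int QG\,\big(1-(G/\mu^q)^{1/s}\big)+\E[\phi\,(1-\theta H)]\lesssim\rho\,\ell\eps^2=\ell^3\rho\,\delta^2=o(\ell^3\rho^2).
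\]
Here we used $\E\phi\asymp\ell\eps^2$, and $\E[\phi(1-\chi)]\le\eps^6$ when $s=1/2$. When $s<1/2$, the last expectation is zero. We also have $\mu J(Y)\sim\lambda\int Q$, so \eqref{eq:prof} yields
\begin{equation}\label{eq:D}
D\sim\mu J(Y)\asymp\lambda\ell\eps^{2s+1},\qquad\ell\eps^2\asymp\ell^2D,\qquad\ell^{3/2}\rho\asymp D\,\ell^{-1/2-2s}.
\end{equation}
For $s<1/2$, this gives $D\asymp\ell^{(3+2s)/(1-2s)}$. For $s=1/2$, it gives $\ell^{-2}\asymp L$. In both cases $\ell^{3/2}\rho\asymp\omega:=\sqrt{D\pi_\alpha(D)}$.

\paragraph*{Step 4: The output law}
With $m(y):=\E[X|Y=y]$, we have
\begin{align*}
p_Y-p&=\theta Q(y)\int[\Theta(y+t,t)-\Theta(y,t)]\,dt+\theta p\,(\chi-H),\\
p_Y\,(m-y)&=\theta Q(y)\int t\,\Theta(y+t,t)\,dt .
\end{align*}
Use \eqref{eq:der} for $|t|\le\ell$ and $\Theta\lesssim|t|^{-2s-2}$ for $|t|>\ell$. Including the factor $Q$, the first integral is $O(\mathcal R)$ and the second is $O(\ell\mathcal R)$, where $\mathcal R:=\ell^{-2}NQ+\delta^2\chi$.

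We claim that $\mathcal R\lesssim\rho\,p\,u_\ell$. For its first term, this follows from \eqref{eq:prof}. For the second term and $s<1/2$, note that $\chi$ is supported in $[-\ell,\ell]$ and $\delta^2\le\rho$. For $s=1/2$, we have $\delta^2=\rho\ell^2$. Also $\chi\le\min(1,h^2/\eps^6)\lesssim p/(1+y^2)$, by the doubly exponential decay of $h$. This proves the claim.

Together with \eqref{eq:H}, we obtain $|p_Y/p-1|\lesssim\rho u_\ell$ and $|m-y|\lesssim\ell\rho u_\ell$. Integrating from the nearer end of the line gives $|F_Y-F|\lesssim\rho\ell\,p\sqrt{u_\ell}$. By \eqref{eq:BB} and the triangle inequality, $w(\E[X|Y])\lesssim\ell^{3/2}\rho$. Lemma~\ref{lem:red}(a), with $\nu=s$, gives the upper bound.

\subsection*{Converse}
\paragraph*{Step 1: A dual function with slack}
Let $\tilde\phi:=0$ if $s<1/2$, and $\tilde\phi(x):=\eps^2/(1+x^2/\ell^2)+\eps^6$ if $s=1/2$. Then $\E\tilde\phi\lesssim\ell^2D$, and
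\begin{equation}\label{eq:slack}
\E\big(\tilde\phi(X)+(X-y)^2\big)^{-s}\le\lambda\big(1+C_0\ell^2-c_3\min(y^2,1)\big)
\end{equation}
for positive constants $C_0,c_3$. For $s<1/2$, this follows from the shape of $U$. For $s=1/2$, the proof of \eqref{eq:freeze} applies to $\tilde\phi$. With \eqref{eq:U}, it bounds the left side by $\lambda e^{-y^2/2}+p(y)\log(1+\lambda y^2)+O(1)$, which implies \eqref{eq:slack}.

\paragraph*{Step 2: Perturbing the distortion}
Fix a large $K$, and put $r:=K\ell$ and $g(x):=-r^2e^{-x^2/r^2}$. Let
\[
G_\tau(y):=\E\big(\tilde\phi(X)+(X-y)^2+2\tau B_g(X,y)\big)^{-s}.
\]
There are positive constants $C_1,c_4,c_5$, independent of $K$, such that for small $\ell$ and $\tau$,
\[
|\partial_\tau G_\tau(y)|\le C_1\lambda r^{1-2s}\ \text{ for all }y,\qquad\partial_\tau G_\tau(y)\le-c_4\lambda r^{1-2s}\ \text{ for }|y|\le c_5r .
\]
The first bound follows from $|B_g(y+t,y)|\lesssim\min(t^2,r|t|)$. We prove the second separately in the two cases.

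For $s<1/2$, substitute $x=rz$ and $y=rz_0$. As $r,\tau\to0$, the quantity $-r^{2s-1}\partial_\tau G_\tau$ converges, uniformly for $|z_0|\le1$, to
\[
2s\,p(0)\int B_{g_0}(z,z_0)\,|z-z_0|^{-2s-2}dz,\qquad g_0(z)=-e^{-z^2}.
\]
This limit is continuous in $z_0$. It is positive at $z_0=0$, where $g_0$ has its strict minimum.

For $s=1/2$, note that $g''\ge1$ on $[-r/4,r/4]$. If $|y|\le r/8$, the range $|t|\le r/8$ contributes at least a constant times $\log(r/\eps)\asymp\lambda$ to $-\partial_\tau G_\tau$. The rest contributes $O(1)$.

Now take $\tau:=c_3c_5^2r^{1+2s}/(2C_1)$. For $|y|>c_5r$, the slack in \eqref{eq:slack} absorbs the perturbation. For $|y|\le c_5r$, the perturbation lowers $G_\tau$. Hence $\sup G_\tau\le\lambda(1-(c_6K^2-C_0)\ell^2)$, with $c_6>0$ independent of $K$.

\paragraph*{Step 3: Lower bound on $w(M)$}
Since $\lambda\le\mu^q$ and $1/s\ge1$, Lemma~\ref{lem:dual} applies to the perturbed cost with the multiplier $\mu(1+(c_6K^2-C_0)\ell^2)$. Using $d(M)\le\ex(M)+\mu J(M)$, we get
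\[
2\tau\,\E B_g(X,M)\ge(c_6K^2-C_0)\,\ell^2\mu J(M)-\E\tilde\phi-\ex(M).
\]
Suppose that $J(M)\sim J(Y_D)$ and $\ex(M)=O(\omega^2)$. Then $\mu J(M)\sim D$. Also $\ex(M)=o(\ell^2D)$, because $\rho^2\ll\delta^2$. For a fixed, sufficiently large $K$, \eqref{eq:D} therefore gives
\[
\E B_g(X,M)\gtrsim D\ell^{1-2s}\asymp\ell^{3/2}\omega .
\]
On the other hand, $\|g'(X)\|_2\asymp\ell^{3/2}$ and $|g''|\le2$, so \eqref{eq:test} bounds the left side by $O(\ell^{3/2}w(M)+w(M)^2)$. Since $\omega=o(\ell^{3/2})$, it follows that $w(M)\ge c_2\omega$ for a constant $c_2>0$. Lemma~\ref{lem:red}(b) gives $\Pi_\alpha(D,\Delta)\gtrsim\pi_\alpha(D)$ for $\Delta\le c_2\omega/2$, which completes the proof.

\end{document}
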